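# Robust classes that survive normal random projection are separated by sigmoidal networks—a converse theorem with optimal exponents

Claude

*Autonomous unpublished manuscript*

**Keywords:** Dimension reduction; Normal random projection; Johnson–Lindenstrauss map; Prototype classifier; Neural network

## Abstract

Sigmoidal networks are known to tolerate a random projection of their inputs and weights. We prove a converse. Suppose that two compact classes of unit vectors, together with their $\rho$-neighbourhoods on the sphere, can be recognized from a normal random projection to $k$ dimensions by an arbitrary decoder, with probability $2/3$ at each point. For fixed $\rho$, whatever the input dimension, the classes are then separated with constant margin by $\exp(O(k^2))$ affine prototypes. They are also separated by a one-hidden-layer sigmoidal network that tolerates every random matrix preserving inner products as well as $O(k^2)$ normal rows do. For the normal projection itself, a second fixed network with projected weights classifies any $n$ points with probability $1-\delta$ from $O(k\sqrt L+L)$ dimensions, where $L=\log(2n/\delta)$. In the worst case, the logarithm of the number of prototypes and both dimension bounds are optimal up to constant factors.

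## 1. Introduction

Skubalska-Rafajłowicz [1] studied a sigmoidal network whose input and weight vectors are multiplied by the same normal random matrix. The matrix nearly preserves inner products, as in the Johnson–Lindenstrauss (JL) lemma [2]. A dimension logarithmic in the numbers of neurons and inputs therefore suffices, with a constant depending on the accuracy and on the size of the weights.

This leaves open how much of the power of a random projection such a network captures. A classifier placed behind the projection could inspect the whole matrix and perform any computation. Can it recognize classes for which no such network exists? Is anything lost by projecting fixed weights, instead of fitting a new classifier after the matrix is drawn?

We answer both questions for classes of unit vectors that are recognized robustly, meaning that the decoder also succeeds within a fixed distance $\rho$ of them. No other structure is assumed. If any decoder succeeds in dimension $k$, then the classes have a description by $\exp(O(k^2))$ prototypes, to which the inner product argument of [1] applies. Thus preservation of inner products explains every such success of a normal projection, up to squaring the dimension, and the square is sometimes necessary. Moreover, a suitable fixed network with projected weights matches the best decoder up to a constant factor in the dimension.

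Earlier work gives sufficient conditions for particular families, such as the robust concepts of Arriaga and Vempala [3] and networks on sparse or manifold inputs [4]. Bandeira, Mixon and Recht [5] determine when two convex sets remain disjoint after projection. Oymak and Tropp [6] prove universality of such thresholds for matrices with independent entries. The optimality of the JL lemma [7] concerns worst-case point sets and gives no description of the classes that survive. The closest converse in spirit is the theorem of Andoni, Krauthgamer and Razenshteyn [8] that norms with small sketches admit embeddings. We know of no earlier quantitative converse for general classes.

There are also relatives in statistics. Qualitative criteria for distinguishing sets in Gaussian white noise are known [9]. A quadratic relation between testing and estimation holds for orthosymmetric convex sets [10]. Square-root dependence on $\log(1/\delta)$ is known for identity testing [11]. Our proofs borrow polynomial approximation followed by unbiased estimation [12,13], Eldan's idea of measuring a function by the Gaussian width of its gradients [14], the Föllmer drift [14,15], and least favourable mixtures [16,17].

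Section 2 states and proves the theorems. The proofs use classical facts, reviewed in Section 3, and two lemmas, stated in Section 4 and proved in the Appendix.

## 2. Sigmoidal networks and arbitrary decoders behind a dimensionality reduction layer

Fix a continuous nondecreasing function $f:R\to[-1,1]$ with limits $\pm1$ at $\pm\infty$. A network with $N$ neurons is

$$y(x)=v_0+\sum_{i=1}^N v_i f(w_i^{\mathrm T}x+t_i),\qquad x\in R^d. \tag{1}$$

Its reduction by a matrix $\Pi$ with $d$ columns is

$$y_\Pi(x)=v_0+\sum_{i=1}^N v_i f\big((\Pi w_i)^{\mathrm T}(\Pi x)+t_i\big)=y(\Pi^{\mathrm T}\Pi x). \tag{2}$$

Networks classify by the sign of their output. The letter $S$ denotes a matrix with independent $N(0,1)$ entries, and $G$ denotes a standard normal vector in $R^d$. If $S$ has $m$ rows and $\Pi=S/\sqrt m$, then (2) is the network of [1] with biases added.

A random matrix $\Pi$ is an *$(\varepsilon,p)$-JL map* if

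$$Pr\{|(\Pi w)^{\mathrm T}(\Pi x)-w^{\mathrm T}x|>\varepsilon\}\le p\quad\text{for all unit vectors } w,x.$$

The classes $A_+,A_-$ are nonempty compact subsets of the unit sphere of $R^d$, indexed by $s=\pm1$.

**Definition.** Let $k\ge1$ and $0<\rho\le1/2$. The classes are *$(k,\rho)$-decodable* if there is a Borel map $\Phi:R^{k\times d}\times R^k\to\{\pm1\}$ such that

$$Pr\{\Phi(S,Sx)=s\}\ge 2/3\quad\text{whenever } \|x\|=1,\ \operatorname{dist}(x,A_s)\le\rho .$$

Some robustness is needed, because a single exact projection almost surely identifies a point of any given finite set.

We write $C$ for absolute constants and $K$ for quantities of the form $C\rho^{-C}$. Both may change between occurrences, and neither depends on $d$. Put $\tau=\rho^2/100$.

Theorems 1 and 2 start from the following consequence of Lemmas 1 and 2 in Section 4. For $(k,\rho)$-decodable classes there is $\kappa\in[1,Kk]$ such that, for every real $m\ge2\kappa$, some test $T_m:R^d\to\{\pm1\}$ satisfies

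$$Pr\{T_m(x+G/\sqrt m)\ne s\}\le e^{-\mathcal E}\quad(x\in A_s),\qquad \mathcal E=\frac1{256}\min\Big(\tau^2m,\frac{m^2}{\kappa^2}\Big). \tag{3}$$

The labels (F1)–(F7) refer to Section 3.

**Theorem 1.** *Let the classes be $(k,\rho)$-decodable, and let $\gamma=\tau^2/1024$.*

*(a) There are $M\le\exp(Kk^2)$ prototypes $\sigma_i(z)=u_i^{\mathrm T}z+b_i$, with $\|u_i\|\le1$ and labels $s_i=\pm1$, such that*

$$\max_{i:\,s_i=s}\sigma_i(x)\ \ge\ \max_{i:\,s_i=-s}\sigma_i(x)+\gamma\qquad(x\in A_s). \tag{4}$$

*(b) Some network (1) with at most $\exp(Kk^2)$ neurons classifies all of $A_+\cup A_-$ correctly and has the following property. For every $(\gamma/4,p)$-JL map $\Pi$ and any $n$ points of $A_+\cup A_-$, the probability that $y_\Pi$ misclassifies at least one of them is at most $nMp$.*

*Conversely, if $M$ prototypes satisfy (4) with some $\gamma\in(0,1)$, then the classes are $(\lceil C\gamma^{-2}\log 2M\rceil,\gamma/8)$-decodable.*

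**Proof.** (a) Take $m=2\kappa+\tau^2\kappa^2+1024/\tau^2\le Kk^2$, so that $\mathcal E=\tau^2m/256\ge4$. Let $\mu=N(0,I/m)$. For a unit vector $a$, the law $N(a,I/m)$ has $\mu$-density $\ell_a(z)=\exp(ma^{\mathrm T}z-m/2)$.

Apply (F4) to these densities and the test in (3). With the resulting mixtures $p_s=\int\ell_a\,d\pi_s(a)$, define

$$H_s(x)=\frac1m E\log p_s(x+G/\sqrt m),\qquad x\in R^d.$$

These functions are smooth and convex, because $\log p_s$ is. Jensen's inequality gives $-3/2\le H_s\le1$ on the sphere. Together with (F4), it also gives, for $x\in A_s$,

$$H_s(x)-H_{-s}(x)\ge-\frac2m\log\int\ell_x\sqrt{p_{-s}/p_s}\,d\mu\ge\frac{\mathcal E-\log4}{m}\ge2\gamma. \tag{5}$$

We next show that $H_s$ has few essentially different gradients. The vector $\bar a(z)=m^{-1}\nabla\log p_s(z)$ is an average of unit vectors. For unit $x$ we have $\nabla H_s(x)=\int\bar a\,\ell_x\,d\mu$ and $\int\ell_x\log\ell_x\,d\mu=m/2$. The variational formula for relative entropy gives, for every $g\in R^d$,

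$$\sqrt m\,g^{\mathrm T}\nabla H_s(x)\le\frac m2+\log\int e^{\sqrt m\,g^{\mathrm T}\bar a}\,d\mu .$$

The right side does not depend on $x$. Averaging over $g=G$ and using Jensen's inequality, we obtain

$$E\sup_{\|x\|=1}G^{\mathrm T}\nabla H_s(x)\le\sqrt m .$$

By (F3), the set $\{\nabla H_s(x):\|x\|=1\}$ contains a $\gamma/2$-net with at most $\exp(Cm/\gamma^2)$ points.

For each point $u$ of this net, take a prototype with label $s$, slope $u$ and intercept

$$b=\min_{\|x'\|=1}\big(H_s(x')-u^{\mathrm T}x'\big)\in[-3,3].$$

It lies below $H_s$ on the sphere. If $x,x'$ are unit vectors and $\|u-\nabla H_s(x)\|\le\gamma/2$, convexity gives

$$H_s(x')-u^{\mathrm T}x'\ge H_s(x)-u^{\mathrm T}x+(\nabla H_s(x)-u)^{\mathrm T}(x'-x)\ge H_s(x)-u^{\mathrm T}x-\gamma .$$

Hence $H_s-\gamma\le\max_{s_i=s}\sigma_i\le H_s$ on the sphere, and (5) implies (4).

(b) Suppose that $x\in A_s$ and that $z\in R^d$ satisfies

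$$\max_i|u_i^{\mathrm T}(z-x)|\le\gamma/4. \tag{6}$$

Then all $\sigma_i(z)$ lie in $[-5,5]$, and (4) holds at $z$ with margin $\gamma/2$. With $\beta=2\gamma^{-1}\log2M$, it follows that

$$s\sum_i s_ie^{\beta\sigma_i(z)}\ge e^{-5\beta}(1-Me^{-\beta\gamma/2})=e^{-5\beta}/2 .$$

By (F5), replace $t\mapsto e^{\beta t}$ on $[-5,5]$ by a combination of sigmoids with error at most $e^{-5\beta}/(4M)$. This gives a network with at most $12M^2e^{10\beta}\le\exp(Kk^2)$ neurons, and $s\,y(z)\ge e^{-5\beta}/4$ under (6).

Condition (6) holds for $z=x$. For $z=\Pi^{\mathrm T}\Pi x$ it fails with probability at most $Mp$. A union bound over the $n$ points proves (b).

For the converse, let $x'$ be a unit vector within $\gamma/8$ of $x\in A_s$. If $S$ has $m\ge C\gamma^{-2}\log2M$ rows, then by (F1) the vector $z=S^{\mathrm T}Sx'/m$ satisfies (6) with probability at least $2/3$. The decoder returns the label of the largest $\sigma_i(z)$. •

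Geometrically, (4) says that the classes are covered by the $M$ convex polyhedra

$$\{z:\sigma_i(z)\ge\sigma_j(z)+\gamma\text{ for all } j \text{ with } s_j\ne s_i\}.$$

Polyhedra with opposite labels are at distance at least $\gamma$.

Part (b) allows the normal matrix to be replaced by a sign matrix [18] or a sparse matrix [19] with $K(k^2+\log(n/\delta))$ rows, at failure probability $\delta$. This holds even if the original decoder relied on the exact normal law.

For the normal matrix itself, the square can be avoided.

**Theorem 2.** *Let the classes be $(k,\rho)$-decodable. Let $n\ge1$, $\delta\in(0,1)$ and $L=\log(2n/\delta)$. For every integer*

$$m\ge K\big(k\sqrt L+L\big) \tag{7}$$

*there is a network (1) with at most $e^{20m}$ neurons, depending only on the classes, $f$ and $m$, with the following property. If $S$ has $m$ rows and $\Pi=S/\sqrt m$, then $y_\Pi$ classifies any given $n$ points of $A_+\cup A_-$ correctly with probability at least $1-\delta$.*

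**Proof.** We may assume $m\ge2\kappa$. For $x\in A_s$ write

$$\Pi^{\mathrm T}\Pi x=rV,\qquad r=\frac{\|Sx\|}{\sqrt m},\qquad V=\frac{S^{\mathrm T}Sx}{\sqrt m\,\|Sx\|}.$$

By (F6), the density of $V$ with respect to $\mu=N(0,I/m)$ is $\lambda_x(z)=\psi(x^{\mathrm T}z)$, where

$$\psi(t)=c_m\max(t,0)^{m-1}\le4e^{mt-m/2}. \tag{8}$$

So the likelihood is itself a neuron, and its activation is homogeneous. By (8), the law of $V$ is at most $4N(x,I/m)$, and $\|\lambda_x\|_{L^2(\mu)}\le4e^{m/2}$.

Put $\theta=e^{-m}$ and $\ell_a=(1-\theta)\lambda_a+\theta$. The test $T_m$ errs with probability at most $5e^{-\mathcal E}$ under each $\ell_a$. Take $\pi_\pm,p_\pm$ from (F4). Since $\lambda_x\le2\ell_x$, Markov's inequality gives

$$Pr\{p_s(V)<4p_{-s}(V)\}\le18e^{-\mathcal E/2}.$$

Let $D=\int\lambda_a\,d(\pi_+-\pi_-)(a)$. Since $p_{-s}\ge\theta$, we have $sD(V)\ge3\theta$ outside this event.

Draw $J=\lceil e^{6m}\rceil$ independent points from each of $\pi_+$ and $\pi_-$. Call them $a_1,\dots,a_{2J}$, with labels $s_i$, and put $\hat D=J^{-1}\sum_is_i\lambda_{a_i}$. The expected value of $\|\hat D-D\|^2_{L^2(\mu)}$ is at most $32e^m/J$. Fix a sample that meets this bound. The Cauchy–Schwarz and Markov inequalities give, for every unit $x$,

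$$Pr\{|\hat D(V)-D(V)|>\theta\}\le23e^{-m}.$$

Chi-squared tail bounds give $r\in[1/2,2]$ except with probability $2e^{-m/4}$. By (8), $\max_i|a_i^{\mathrm T}V|\le5$ except with probability $16Je^{-8m}\le32e^{-2m}$.

Outside an event of probability at most $75e^{-\mathcal E/2}$, the vector $z=rV$ therefore satisfies $|a_i^{\mathrm T}z|\le10$ for all $i$. By homogeneity it also satisfies

$$\frac sJ\sum_is_i\psi(a_i^{\mathrm T}z)=r^{m-1}s\hat D(V)\ge4(2e)^{-m}.$$

By (F5), replace $\psi$ on $[-10,10]$ by sigmoids, with error at most $(2e)^{-m}$. The resulting network has at most $24Je^{10m}(2e)^m\le e^{20m}$ neurons. Outside the same event, $s\,y_\Pi(x)\ge2(2e)^{-m}$. Finally, (3) and (7) give $75ne^{-\mathcal E/2}\le\delta$. •

Theorem 2 makes a claim about the reduced network only. If the bound on the number of neurons is waived, $y$ can be made correct on unreduced inputs too. Indeed, the law of $\|\Pi^{\mathrm T}\Pi x\|$ has no atoms and does not depend on the unit vector $x$. So one compact set disjoint from the sphere contains $\Pi^{\mathrm T}\Pi x$ with probability at least $1-\delta/n$, for every $x$. By [20], we can approximate uniformly the function equal to $y$ on this set and to $s$ on $A_s$. The failure probability becomes $2\delta$.

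One family of classes shows that the bounds are sharp in $k$, $n$ and $\delta$.

**Theorem 3.** *Let $q\ge1$ and $d\ge2q$, and let $x^{(1)}$ denote the first $q$ coordinates of $x$. The classes of unit vectors*

$$A_+=\{\|x^{(1)}\|\ge1/2\},\qquad A_-=\{x^{(1)}=0\}$$

*are $(k,1/8)$-decodable with $k\le C\sqrt q$. Moreover:*

*(a) Let $d=2q$. There is a random matrix $\Pi$ that is an $(\varepsilon,4e^{-q\varepsilon^2/2})$-JL map for all $\varepsilon>0$, but every decoder based on $(\Pi,\Pi x)$ errs with probability at least $1/2$ at some point of the classes. Any prototypes satisfying (4) with margin $\gamma$ number at least $e^{q\gamma^2/32}/8$.*

*(b) Let $\delta\le1/8$, $L=\log(2n/\delta)\ge13$ and $m\le(\sqrt{qL}+L)/2$. If $d$ is large enough, then for every decoder based on $m$ normal rows there are $n$ points of the classes on which it makes an error with probability greater than $\delta$.*

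**Proof.** On the two neighbourhoods, $\|x^{(1)}\|^2$ is at least $9/64$ or at most $1/64$, respectively. By (9) and Chebyshev's inequality, $C\sqrt q$ rows suffice to tell which.

(a) Let $\Pi=[I_q,\ U]$, with $U$ a Haar orthogonal matrix. Split vectors into halves $x^{(1)},x^{(2)}$. The inner product error equals

$$(w^{(1)})^{\mathrm T}Ux^{(2)}+(x^{(1)})^{\mathrm T}Uw^{(2)}.$$

Since $\|w^{(1)}\|\|x^{(2)}\|+\|x^{(1)}\|\|w^{(2)}\|\le1$, the JL bound follows from (F1).

Let $\Theta$ be uniform on the unit sphere of $R^q$. The inputs $(\Theta,0)\in A_+$ and $(0,\Theta)\in A_-$ give the same law of $(\Pi,\Pi x)$, which proves the claim about decoders. By (6), the prototype decoder errs with probability at most $4Me^{-q\gamma^2/32}$. This quantity must therefore be at least $1/2$.

(b) We use the second moment method [21]. Draw $n$ independent inputs as follows. Choose a fair label. For label $-1$ let $\zeta=0$, and for label $+1$ let $\zeta$ be uniform on the sphere of radius $1/2$ in the first $q$ coordinates. Set $x=\zeta+\sqrt{1-\|\zeta\|^2}\,\Theta$, with $\Theta$ uniform on the unit sphere of the remaining coordinates.

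By (F2), replacing the $n$ vectors $S\Theta$ by independent standard normal vectors changes the joint law by $o(1)$ in total variation as $d\to\infty$. Make this replacement.

Given $S$, let $\Lambda_S\ge1$ be the second moment, under label $-1$, of the likelihood ratio of one observation. Let $\zeta,\zeta'$ be independent draws for label $+1$. By (10) and (F1),

$$E\Lambda_S=E(1-\zeta^{\mathrm T}\zeta')^{-m}\le Ee^{2m|\zeta^{\mathrm T}\zeta'|}\le\min\big(e^{m/2},\,2e^{m^2/(8q)}\big)\le2e^{L/2}.$$

By the Cauchy–Schwarz inequality, the conditional error probabilities $e_\pm$ satisfy $(1-e_+)^2\le\Lambda_Se_-$. Their average is therefore at least $1/(8\Lambda_S)$.

With probability at least $1/2$ we have $\Lambda_S\le4e^{L/2}$. Given $S$, errors at different inputs are independent. Hence an error occurs with probability at least

$$\tfrac12\big(1-\exp(-ne^{-L/2}/32)\big)\ge\tfrac12(1-e^{-8\delta})\ge2\delta .$$

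For large $d$, some fixed choice of inputs has error probability greater than $\delta$. •

The upper bounds extend to real-valued outputs, which are the setting of [1].

**Corollary.** *Let $F$ be a $1$-Lipschitz function from the unit sphere to $[-1,1]$, and let $0<\varepsilon\le1/2$. Suppose that some decoder estimates $F(x)$ within $\varepsilon$ from $k$ normal rows, with probability at least $2/3$ at each $x$. Then Theorems 1(b) and 2 hold with $\rho=\varepsilon$, with correct classification replaced by approximation of $F$ within $7\varepsilon$. The networks have a second hidden layer, and their sizes and failure probabilities are multiplied by at most $C/\varepsilon$.*

**Proof.** For each integer $|j|\le\lceil1/\varepsilon\rceil$, the classes $\{s(F-j\varepsilon)\ge3\varepsilon\}$ are $(k,\varepsilon)$-decodable. Let $y_j$ be their network, or a constant if a class is empty.

The sum $\frac\varepsilon2\sum_j\operatorname{sign}(F-j\varepsilon)$ is within $\varepsilon/2$ of $F$. Replace it by $\frac\varepsilon2\sum_jf(\Lambda y_j)$. A point belongs to neither class for at most six indices $j$, and these contribute at most $6\varepsilon$ to the error. For the other indices, both proofs bound the signed output below by a positive constant on the event of success. For large $\Lambda$, these indices contribute at most $\varepsilon/2$ in total. •

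## 3. Normal projections and related tools — a short review

We write $\|\cdot\|_{HS}$ for the Euclidean norm of the entries of a matrix or tensor. Below, $\Theta$ is uniform on the unit sphere of $R^q$.

**(F1)** If $S$ has $m$ rows, then $S/\sqrt m$ is an $(\varepsilon,4e^{-m\varepsilon^2/12})$-JL map for $0<\varepsilon<1$ [1,3]. Also $Ee^{t\Theta_1}\le e^{t^2/(2q)}$, so $Pr\{|\Theta_1|>\varepsilon\}\le2e^{-q\varepsilon^2/2}$.

**(F2)** If $S$ is $k\times q$ with $k\le q$, then [22]

$$E\|SS^{\mathrm T}/q-I\|_{op}\le C\sqrt{k/q},\qquad E\|SS^{\mathrm T}/q-I\|_{HS}^2=k(k+1)/q .$$

For a fixed $k\times q$ matrix $B$, the law of $B\Theta$ is within $Ck/q$ of $N(0,BB^{\mathrm T}/q)$ in total variation [23]. Two normal laws with equal means and positive definite covariances $\Sigma_1,\Sigma_2$ are within $C\|\Sigma_2^{-1/2}(\Sigma_1-\Sigma_2)\Sigma_2^{-1/2}\|_{HS}$ in total variation [24].

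**(F3)** Sudakov's inequality [22]: a bounded set $Z\subset R^d$ with $E\sup_{u\in Z}G^{\mathrm T}u\le w$ contains an $\varepsilon$-net with at most $\exp(Cw^2/\varepsilon^2)$ points.

**(F4)** Least favourable mixtures [16,17]. Let $\ell_a$, $a\in A_+\cup A_-$, be positive probability densities with respect to $\mu$, depending continuously on $a$ in $L^1(\mu)$. Suppose that some test of the class errs with probability at most $\alpha$ under every $\ell_a$. Then there are probability measures $\pi_s$ on $A_s$ whose mixtures $p_s=\int\ell_a\,d\pi_s(a)$ satisfy

$$\int\ell_x\sqrt{p_{-s}/p_s}\,d\mu\le2\sqrt\alpha\qquad(x\in A_s).$$

To see this, choose $\pi_\pm$ by compactness to maximize $\int\sqrt{p_+p_-}\,d\mu$. The Cauchy–Schwarz inequality on the two decision regions bounds the maximum by $2\sqrt\alpha$. Now move $p_s$ towards $\ell_x$. The difference quotients are monotone by concavity, so maximality gives $\int(\ell_x-p_s)\sqrt{p_{-s}/p_s}\,d\mu\le0$.

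**(F5)** A continuous nondecreasing function from a compact interval to $[0,B]$ is uniformly within $\varepsilon$ of a one-dimensional network (1) with at most $3B/\varepsilon$ neurons.

Indeed, approximate it within $\varepsilon/3$ by a staircase with jumps of height $\varepsilon/3$ at distinct points $t_j$. Replace each unit step by $(1+f(\Lambda(t-t_j)))/2$. At any $t$, the nearest step adds an error of at most $\varepsilon/3$. The other errors tend to zero uniformly as $\Lambda\to\infty$.

**(F6)** Let $S$ have $m\ge2$ rows and let $\|x\|=1$. The restriction of $S$ to $x^\perp$ is independent of $Sx$. Thus $S^{\mathrm T}Sx/\|Sx\|$ has a $\chi_m$ component along $x$ and an independent standard normal component in $x^\perp$.

After division by $\sqrt m$, its density with respect to $N(0,I/m)$ is $c_m\max(x^{\mathrm T}z,0)^{m-1}$. Stirling's inequality gives $c_m\le\sqrt2e^{m/2}$. Since $t\le e^{t-1}$ and $\sqrt2e<4$, the bound (8) follows.

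**(F7)** For $\|\zeta\|\le1$, let $P_\zeta^l$ be the law of $(S,Y)$, where $S$ has $l$ rows and

$$Y=S\zeta+\sqrt{1-\|\zeta\|^2}\,\xi$$

with an independent $\xi\sim N(0,I_l)$. The vector $U=S^{\mathrm T}Y/l$ has mean $\zeta$ and covariance $(I+\zeta\zeta^{\mathrm T})/l$. For independent copies $U_1,U_2$ and an orthogonal projector $\Gamma$ of rank $q$, this gives

$$E\,U_1^{\mathrm T}\Gamma U_2=\|\Gamma\zeta\|^2,\qquad var(U_1^{\mathrm T}\Gamma U_2)\le4/l+4q/l^2. \tag{9}$$

For $\|\zeta\|<1$, Mehler's formula expands the one-row density $dP^1_\zeta/dP^1_0$ as

$$\sum_{j\ge0}\|\zeta\|^jHe_j(S\zeta/\|\zeta\|)\,He_j(Y)/j!,$$

where $He_j$ are the Hermite polynomials. Multiplying over the rows and collecting degrees gives $dP^l_\zeta/dP^l_0=\sum_jL_{\zeta,j}$ in $L^2(P_0^l)$, with

$$\langle L_{\zeta,i},L_{\zeta',j}\rangle=1_{\{i=j\}}\,\beta_j(\zeta^{\mathrm T}\zeta')^j,\qquad \beta_j=\binom{l+j-1}j,\qquad\sum_j\beta_jt^j=(1-t)^{-l}. \tag{10}$$

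## 4. From random projections to additive normal noise

A decoder sees exact linear equations for $x$, which is more than a noisy copy of $x$ reveals. The first lemma shows that, for robust classes, this advantage is worth only a factor $K$.

**Lemma 1.** *If the classes are $(k,\rho)$-decodable and $\tau=\rho^2/100$, then there are $\kappa\in[1,Kk]$ and a Borel function $\varphi:R^d\to[-1,1]$ such that*

$$s\,E\varphi(z+G/\sqrt\kappa)\ge1/2\quad\text{for every } z\in R^d\text{ with }\operatorname{dist}(z,A_s)\le\tau .$$

At noise variance $1/m$, a majority vote would now give an error exponent of order $m/\kappa$. The margin in (5) would then be only of order $1/\kappa$. The second lemma shows that the exponent grows quadratically until it reaches the order of $m$.

**Lemma 2.** *Let $\tau,\kappa>0$ and $m\ge2\kappa$. Let $\varphi:R^d\to[-1,1]$ be Borel, with $E\varphi(z+G/\sqrt\kappa)\ge1/2$ whenever $\|z-x\|\le\tau$. Put $\bar\varphi(z)=E\varphi(z+\sqrt{1/\kappa-1/m}\,G)$. Then*

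$$Pr\{\bar\varphi(x+G/\sqrt m)\le0\}\le\exp\Big[-\frac1{256}\min\Big(\tau^2m,\frac{m^2}{\kappa^2}\Big)\Big].$$

To obtain (3), take $\varphi$ from Lemma 1. Let $T_m=1$ where $\bar\varphi>0$ and $T_m=-1$ elsewhere, and apply Lemma 2 to $\varphi$ and to $-\varphi$.

## 5. Conclusions

For robust classes of unit vectors, survival under normal random projection is equivalent to separation by few prototypes, up to a polynomial change of margin. The logarithm of the number of prototypes lies between the order of the required dimension and the order of its square. For the normal projection, fixed sigmoidal networks with projected weights need only a constant factor more dimensions than any decoder.

These are existence results. The networks can be exponentially large in the reduced dimension, and we give no training algorithm. We have not optimized the powers of $1/\rho$. The optimality statements concern prototypes and dimensions, not the number of sigmoidal neurons.

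## Appendix. Proofs of Lemmas 1 and 2

### A.1. Proof of Lemma 1

A majority vote over independent blocks of rows raises the success probability to $0.99$ and multiplies $k$ by a constant. Assume that this has been done. Let $Q=\lceil C/\tau\rceil$, with $C$ sufficiently large.

Decodability implies $\operatorname{dist}(A_+,A_-)>\rho$. If $d\le Qk$, let $\varphi$ be the label of the nearer class and take $\kappa=100d/\rho^2$. Then $Pr\{\|G\|/\sqrt\kappa\ge\rho/3\}\le0.09$, which proves the lemma in this case.

From now on, let $d>Qk$, and define

$$Z_s=\{\zeta:\|\zeta\|\le1-\tau,\ \operatorname{dist}(\zeta,A_s)\le3\tau\}.$$

*Step 1: noisy measurements.* With $l=(2Q+1)k$, we construct a function $\Psi$ with values in $[-1,1]$ such that

$$F(\zeta):=\int\Psi\,dP^l_\zeta\quad\text{satisfies}\quad sF(\zeta)\ge3/4\quad(\zeta\in Z_s). \tag{11}$$

The idea is to disguise the measurement noise as a small movement of the input along the sphere.

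For $\zeta\in Z_s$, the noise variance $t=1-\|\zeta\|^2$ lies in $[\tau,6\tau]$. Form $U_1,U_2$ from two blocks of $Qk$ rows, and let $\hat t$ be $1-U_1^{\mathrm T}U_2$ clipped to $[\tau,6\tau]$. By (9),

$$E|\hat t-t|\le\sqrt{8d}/(Qk).$$

Let $(S,Y)$ be the remaining $k$ rows, and put $W=SS^{\mathrm T}/(d-1)$. If $W\succeq I/2$, obtain $Y'$ by adding to $Y$ fresh centred normal noise with covariance $(\hat t+6\tau)W-\hat tI\succeq0$. Otherwise put $Y'=Y$. Let $r=\sqrt{1+6\tau}$, and let $\Psi$ be the average of $\Phi(S,Y'/r)$ over the added noise.

Given $S$ and $\hat t$, with $W\succeq I/2$, the vector $Y'$ has law $N(S\zeta,\Sigma_1)$, where

$$\Sigma_1=\lambda^2W+(t-\hat t)(I-W)\succeq tI,\qquad\lambda^2=t+6\tau .$$

For comparison, let $\Theta$ be an independent uniform unit vector in $\zeta^\perp$, and put $X=(\zeta+\lambda\Theta)/r$. Then $\|X\|=1$ and $\operatorname{dist}(X,A_s)\le6\tau+\sqrt{12\tau}\le\rho$. Hence $\Phi(S,SX)=s$ with probability at least $0.99$.

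By (F2), given $S$, the law of $rSX$ is within $Ck/d$ of $N(S\zeta,\Sigma_2)$, where

$$\Sigma_2=\lambda^2W_\perp,\qquad W_\perp=W-\frac{(S\zeta)(S\zeta)^{\mathrm T}}{(d-1)\|\zeta\|^2}.$$

The matrix $W_\perp$ is the normalized Gram matrix of a $k\times(d-1)$ normal matrix. Except with probability $C/\sqrt Q$, we thus have $W\succeq W_\perp\succeq I/2$, and then $\Sigma_2\succeq3\tau I$.

Also $E\|I-W\|_{HS}\le Ck/\sqrt d$. Since $\hat t$ is independent of $S$,

$$E\|\Sigma_1-\Sigma_2\|_{HS}\le\frac{\sqrt{8d}}{Qk}\cdot\frac{Ck}{\sqrt d}+\frac{12\tau k}{d-1}\le\frac CQ .$$

By (F2), the laws of $(S,Y'/r)$ and $(S,SX)$ differ in total variation by at most $C/(Q\tau)+C/\sqrt Q\le0.1$. This proves (11).

*Step 2: derivative bounds.* By (10), the map $\zeta^{\otimes j}\mapsto L_{\zeta,j}/\sqrt{\beta_j}$ extends to a linear isometry on symmetric tensors. Since $|\Psi|\le1$, there are symmetric tensors $B_j$ with

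$$F(\zeta)=\sum_{j\ge0}\langle B_j,\zeta^{\otimes j}\rangle\quad(\|\zeta\|<1),\qquad\|B_j\|_{HS}\le\sqrt{\beta_j}. \tag{12}$$

Fix $\|\zeta\|\le1-\tau$ and let $\|h\|<1$. Take independent samples from $P^l_{\zeta/(1-\tau)}$ and $P^l_h$, and add them with coefficients $\sqrt{1-\tau}$ and $\sqrt\tau$. Comparing covariances shows that the sum has law $P^l_{\zeta+\tau h}$.

Averaging over the first sample, we see that $F(\zeta+\tau h)$ is the $P^l_h$-mean of a function bounded by $1$ that does not depend on $h$. The bound in (12) applies to this mean as a function of $h$, and gives

$$\|\nabla^jF(\zeta)\|_{HS}/j!\le\tau^{-j}\sqrt{\beta_j}. \tag{13}$$

Let $F_J$ be the sum of the terms of degree at most $J$ in (12), and put $\omega=1-\tau/2$. The binomial theorem gives $\binom ij(1-\tau)^{i-j}\le(2/\tau)^j\omega^i$. Using this and the Cauchy–Schwarz inequality, we obtain for all $j\ge0$

$$\frac{\|\nabla^j(F-F_J)(\zeta)\|_{HS}}{j!}\le\Big(\frac2\tau\Big)^j\sum_{i>J}\omega^i\sqrt{\beta_i}\le\Big(\frac2\tau\Big)^j\omega^{J/2}\Big(\frac2\tau\Big)^{(l+1)/2}.$$

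For $J=\lceil Cl\tau^{-1}\log(2/\tau)\rceil$, the right side is at most $(2/\tau)^j/16$. In particular, $|F_J(\zeta)-F(\zeta)|\le1/16$.

For $j\le J$ we have $j!\,\beta_j\le(l+J)^j$, while for $j>J$ the derivatives of $F_J$ vanish. Together with (13), this gives

$$\frac{\|\nabla^jF_J(\zeta)\|_{HS}^2}{j!}\le4\Big(\frac{4(l+J)}{\tau^2}\Big)^j\qquad(j\ge1). \tag{14}$$

*Step 3: unbiased estimation.* For $\sigma>0$, define the polynomial $\tilde F=e^{-\sigma^2\Delta/2}F_J$, where $\Delta$ is the Laplacian. Then $E\tilde F(\zeta+\sigma G)=F_J(\zeta)$. The Hermite expansion in $G$ gives

$$var\,\tilde F(\zeta+\sigma G)=\sum_{j\ge1}\sigma^{2j}\,\|\nabla^jF_J(\zeta)\|_{HS}^2/j!\,.$$

By (14), this is at most $1/256$ for $\sigma^{-2}=C(l+J)/\tau^2\le Kk$. Thus $E|\tilde F(\zeta+\sigma G)-F(\zeta)|\le1/8$. Clipping $\tilde F$ to $[-1,1]$ preserves this bound, because $|F|\le1$.

Let $\varphi(z)$ be the clipped value of $\tilde F((1-2\tau)z)$, and let $\kappa=(1-2\tau)^2/\sigma^2$. If $\operatorname{dist}(z,A_s)\le\tau$, then $(1-2\tau)z\in Z_s$. By (11), $sE\varphi(z+G/\sqrt\kappa)\ge5/8$. •

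### A.2. Proof of Lemma 2

Translate so that $x=0$. Let $(B_t)$ be standard Brownian motion in $R^d$, and let $\Omega=\{\bar\varphi(B_m/m)\le0\}$. We may assume that $Pr(\Omega)=e^{-H}>0$. We shall show that, unless $H$ is large, some increment of length $\kappa$ remains nearly normal with a small mean after conditioning on $\Omega$.

Write $E_*$ for expectation conditional on $\Omega$. For $0\le t<m$, put

$$g_t(z)=e^HPr(\Omega\mid B_t=z),\qquad u_t=\nabla\log g_t(B_t),\qquad h(t)=E_*\log g_t(B_t).$$

The function $g_t$ is smooth, positive and at most $e^H$, and it solves the backward heat equation. The conditioned path up to time $t$ has density $g_t(B_t)$, so $0\le h\le H$.

On compact subintervals of $[0,m)$, the function $\|\nabla g_t\|^2/g_t$ is bounded, by the Cauchy–Schwarz inequality. Itô's formula for $g_t\log g_t$ gives

$$h'(t)=\frac12E\,\frac{\|\nabla g_t(B_t)\|^2}{g_t(B_t)}=\frac12E_*\|u_t\|^2 .$$

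The integrand in the middle is a convex function of the martingale $(g_t(B_t),\nabla g_t(B_t))$. Hence $h'$ is nondecreasing, and $h'(m/2)\le2H/m$.

Let $t+\kappa\le m/2$ and $D_t=B_{t+\kappa}-B_t$. Given $\Omega$ and $B_t$, this increment has density $g_{t+\kappa}(B_t+\cdot)/g_t(B_t)$ with respect to $N(0,\kappa I)$. Gaussian integration by parts shows that its mean is $\kappa u_t$.

Its relative entropy with respect to $N(0,\kappa I)$ has $E_*$-mean $h(t+\kappa)-h(t)$. Recentring the reference law at $\kappa u_t$ subtracts $\kappa\|u_t\|^2/2$. So its mean relative entropy with respect to $N(\kappa u_t,\kappa I)$ equals

$$h(t+\kappa)-h(t)-\kappa h'(t)\ \le\ \kappa\big(h'(t+\kappa)-h'(t)\big). \tag{15}$$

Sum (15) over $t=0,\kappa,\dots,(J-1)\kappa$, where $J=\lfloor m/(2\kappa)\rfloor\ge m/(4\kappa)$. The right sides telescope to at most $2\kappa H/m$. For one of these times, the left side of (15) is therefore at most $8\kappa^2H/m^2$. At this time we also have $E_*\|u_t\|^2\le4H/m$.

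Pinsker's inequality, the hypothesis on $\varphi$ and Markov's inequality now give

$$E_*\varphi(D_t/\kappa)\ge E_*\varphi(u_t+G/\sqrt\kappa)-\frac{4\kappa\sqrt H}m\ge\frac12-\frac{6H}{\tau^2m}-\frac{4\kappa\sqrt H}m ,$$

where $G$ is independent of the path.

On the other hand, given $B_m$, the vector $D_t/\kappa$ has law $N(B_m/m,(1/\kappa-1/m)I)$. Since $\Omega$ depends only on $B_m$,

$$E_*\varphi(D_t/\kappa)=E_*\bar\varphi(B_m/m)\le0 .$$

One of the two subtracted terms is therefore at least $1/4$. Thus $H\ge\tau^2m/24$ or $H\ge m^2/(256\kappa^2)$, which proves the lemma. •

## References

[1] E. Skubalska-Rafajłowicz, Neural networks with sigmoidal activation functions—dimension reduction using normal random projection, Nonlinear Analysis 71 (2009) e1255–e1263.

[2] W.B. Johnson, J. Lindenstrauss, Extensions of Lipschitz mappings into a Hilbert space, Contemporary Mathematics 26 (1984) 189–206.

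[3] R. Arriaga, S. Vempala, An algorithmic theory of learning: Robust concepts and random projection, Machine Learning 63 (2006) 161–182.

[4] J.-F. Cai, D. Li, J. Sun, K. Wang, Enhanced expressive power and fast training of neural networks by random projections, arXiv:1811.09054.

[5] A.S. Bandeira, D.G. Mixon, B. Recht, Compressive classification and the rare eclipse problem, arXiv:1404.3203.

[6] S. Oymak, J.A. Tropp, Universality laws for randomized dimension reduction, with applications, arXiv:1511.09433.

[7] K.G. Larsen, J. Nelson, Optimality of the Johnson–Lindenstrauss lemma, in: Proc. of FOCS 2017, pp. 633–638.

[8] A. Andoni, R. Krauthgamer, I. Razenshteyn, Sketching and embedding are equivalent for norms, arXiv:1411.2577.

[9] M. Ermakov, On consistent hypothesis testing, Journal of Mathematical Sciences 225 (2017) 751–769.

[10] Z. Jia, Y. Polyanskiy, Testing and estimation in orthosymmetric Gaussian sequence model, arXiv:2507.16734.

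[11] I. Diakonikolas, T. Gouleakis, J. Peebles, E. Price, Optimal identity testing with high probability, arXiv:1708.02728.

[12] O. Lepski, A. Nemirovski, V. Spokoiny, On estimation of the $L_r$ norm of a regression function, Probability Theory and Related Fields 113 (1999) 221–253.

[13] T.T. Cai, M.G. Low, Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional, Annals of Statistics 39 (2011) 1012–1041.

[14] R. Eldan, Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations, Geometric and Functional Analysis 28 (2018) 1548–1596.

[15] J. Lehec, Representation formula for the entropy and functional inequalities, Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 49 (2013) 885–899.

[16] L. Le Cam, Asymptotic Methods in Statistical Decision Theory, Springer, New York, 1986.

[17] L. Birgé, Robust tests for model selection, IMS Collections 9 (2013) 47–64.

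[18] D. Achlioptas, Database-friendly random projections: Johnson–Lindenstrauss with binary coins, Journal of Computer and System Sciences 66 (2003) 671–687.

[19] D.M. Kane, J. Nelson, Sparser Johnson–Lindenstrauss transforms, Journal of the ACM 61 (2014), Article 4.

[20] G. Cybenko, Approximation by superpositions of a sigmoidal function, Mathematics of Control, Signals, and Systems 2 (1989) 303–314.

[21] Yu.I. Ingster, I.A. Suslina, Nonparametric Goodness-of-Fit Testing Under Gaussian Models, Springer, New York, 2003.

[22] R. Vershynin, High-Dimensional Probability, Cambridge University Press, Cambridge, 2018.

[23] P. Diaconis, D. Freedman, A dozen de Finetti-style results in search of a theory, Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 23 (1987) 397–423.

[24] L. Devroye, A. Mehrabian, T. Reddad, The total variation distance between high-dimensional Gaussians with the same mean, arXiv:1810.08693.
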